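\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,algorithm,algorithmic}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}

\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bD{\mathbf{D}}\def\bE{\mathbf{E}}
\def\bF{\mathbf{F}}\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}
\def\bJ{\mathbf{J}}\def\bL{\mathbf{L}}\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}
\def\bR{\mathbf{R}}\def\bS{\mathbf{S}}\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}
\def\bW{\mathbf{W}}\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}
\def\bb{\mathbf{b}}\def\bc{\mathbf{c}}\def\be{\mathbf{e}}\def\bg{\mathbf{g}}
\def\bh{\mathbf{h}}\def\bs{\mathbf{s}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
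\def\one{\mathbf{1}}\def\hX{\hat{\mathbf{X}}}\def\R{\mathbb{R}}\def\cV{\mathcal{V}}
\def\Lam{\bm{\Lambda}}\def\Sig{\bm{\Sigma}}\def\Del{\bm{\Delta}}
\def\Gam{\bm{\Gamma}}\def\Om{\bm{\Omega}}\def\bPi{\bm{\Pi}}\def\bXi{\bm{\Xi}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Node-wise Oracle Bounds for Weighted Random Dot Product Graphs, Beyond the Adjacency Spectral Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a random graph on $N$ nodes whose expected edge weights are inner products of latent positions, we ask how accurately each node can be located. The consistency theorem of Marenco et al.\ for the adjacency spectral embedding (ASE) needs a known dimension, as well as eigenvalues and eigengaps of order $N$. We prove a finite-sample bound with no assumption on dimension, eigenvalues, eigengaps or coherence. It concerns a new cross-fitted embedding, which selects a resolution separately for each node. At every node, its error is at most a constant times that of the best principal component regression on the true latent positions, among those retaining only eigenvalues above a level of order $\sqrt N$, plus an explicit remainder that vanishes when no direction is discarded. We then determine the minimax worst-node error for each prescribed spectrum of a dense graph with delocalized positions. The bounds match up to absolute constants, and the estimator need not know the spectrum. Changing the estimator is necessary for the node-wise bound: there are rank-two models where the ASE is inconsistent in every embedding dimension, while the new embedding has worst-node error $O(N^{-1/4}\sqrt{\log N})$.
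\end{abstract}

\begin{IEEEkeywords}
Weighted random dot product graphs, node embeddings, oracle inequalities, minimax rates.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{L}{atent} position estimation is the task of assigning a vector to each node of an observed graph, so that inner products reproduce the expected edge weights. When an embedding is used to classify a node, or to decide which node caused a detected change, a small average error is not enough. One needs a guarantee for that particular node.

Marenco, Bermolen, Fiori, Larroca and Mateos~\cite{marenco22} introduced a weighted random dot product graph (W-RDPG) model with one set of latent positions per moment of the weights. Their Theorem~1 shows that the adjacency spectral embedding (ASE) recovers each position, provided the dimension is known and all nonzero eigenvalues and their gaps are proportional to the number of nodes $N$. These conditions exclude small communities, faint differences between weight distributions, and kernels of infinite rank. Here we give a guarantee for every node that holds without them.

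\subsection{Relation to prior work on node-wise guarantees}

The theorem in~\cite{marenco22} builds on~\cite{sussman14}. For fixed dimension and eigenvalues of order $N$, it is now known that the ASE has worst-node error $N^{-1/2}$ up to logarithms, also for unbounded weights~\cite{gallagher24,marenco26}; see~\cite{abbe20} for a general entrywise theory of low-rank models. Taing and Levin~\cite{taing26} allow an overestimated dimension, under equal noise variances and well-separated signal eigenvalues.

The closest upper bound is due to Tang and Cape~\cite{tang25}, who allow infinite rank and do not assume bounded coherence. For dense graphs, their bound on the $r$-dimensional ASE needs a gap $\lambda_r-\lambda_{r+1}$ of order at least $\sqrt N$, and it contains the term $N/(\lambda_r-\lambda_{r+1})^2$. Liu, Wang and Wang~\cite{liu26} allow smaller gaps in low-rank models. Their bounds depend on rank and coherence, and they identify a systematic eigenvector bias caused by unequal variances. Yan and Levin~\cite{yan24} remove the dependence on coherence by modifying the spectral estimator, with guarantees for a rank-one signal in Gaussian noise. The same authors~\cite{yan23} prove worst-node lower bounds in terms of the smallest eigenvalue and the condition number, which match known upper bounds up to logarithmic factors.

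Our estimator uses several familiar ideas. These are singular value thresholding at level $\sqrt N$~\cite{chatterjee15}, random splitting of the nodes~\cite{mcsherry01}, evaluation of estimated eigenvectors on held-out edges~\cite{chen21}, the Nystr\"om factorization~\cite{halko11}, and penalized selection among nested models~\cite{birge01}. The contribution is a way to combine them, and an analysis, that yields oracle accuracy at every node for arbitrary latent positions.

\subsection{Paper outline and contributions}

Section~\ref{sec:prelim} introduces the model and an oracle benchmark. Section~\ref{sec:main} presents the estimator and our main result, Theorem~\ref{thm:main}, a node-wise oracle inequality with no spectral hypothesis. If the rank is $d$ and $\lambda_d$ exceeds a constant multiple of $\sqrt N$, it gives worst-node squared error of order $\sum_l\lambda_l^{-1}+\lambda_d^{-1}\log N$, whatever the coherence, the condition number and the pattern of noise variances.

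Section~\ref{sec:opt} addresses optimality. Theorem~\ref{thm:minimax} gives the minimax worst-node error as a function of the entire spectrum, with no logarithmic gap. Proposition~\ref{prop:ase} shows that the ASE violates the bound of Theorem~\ref{thm:main}, however its dimension is chosen. Section~\ref{sec:concl} lists limitations, and the proofs are in the Appendix.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms. The letters $C,c$ denote positive absolute constants, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\subsection{Weighted random dot product graphs}

Let $N\ge3$ and let $\bX=[\bx_1,\ldots,\bx_N]^\top\in\R^{N\times d}$ be deterministic, with $d$ arbitrary and unknown.

\begin{assumption}\label{as:model}
The observed matrix $\bB\in\R^{N\times N}$ is symmetric with zero diagonal, and $\|\bx_i\|\le1$ for all $i$. The variables $E_{ij}=B_{ij}-\bx_i^\top\bx_j$, $i<j$, are independent and satisfy $\mathbb{E}\,e^{qE_{ij}}\le e^{q^2/2}$ for all $q\in\R$.
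\end{assumption}

By Hoeffding's lemma, this covers independent weights in $[0,M]$ with means $\bx_i^\top\bx_j$ and $\|\bx_i\|^2\le M$, after dividing $\bB$ by $M$. That is the setting of~\cite[Theorem 1]{marenco22}, whose proof also uses the bound on $\|\bx_i\|^2$. In the W-RDPG model, $\bB$ is an entrywise power of the adjacency matrix. Random positions in the unit ball of a Hilbert space are covered by conditioning, since $N$ points span at most $N$ dimensions.

Let $\bG=\bX^\top\bX$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_d\ge0$ and orthonormal eigenvectors $\bu_l$. Its nonzero eigenvalues are those of $\bP=\bX\bX^\top$. Put $\lambda_0=\infty$, $\lambda_{d+1}=0$ and $z_{il}=\bu_l^\top\bx_i$. Then $\sum_iz_{il}^2=\lambda_l$ and $\sum_l\lambda_l\le N$.

\subsection{Inference via the adjacency spectral embedding}

The $k$-dimensional ASE has columns $\sqrt{\mu_l}\,\bv_l$, $l\le k$, where $(\mu_l,\bv_l)$ are the leading eigenpairs of $\bB$ and $\mu_k\ge0$. Positions are determined only up to an orthogonal matrix $\bW$, so we define the worst-node loss
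\[
\ell(\hX,\bX)=\min_{\bW}\max_i\|(\hX\bW-\bX)_{i\cdot}\|^2 .
\]
Here and below, the narrower matrix is padded with zero columns.

The result of~\cite[Theorem 1]{marenco22} assumes that $d$ is known, $\lambda_d>\delta N$ and $|\lambda_l-\lambda_{l'}|>\delta N$ for $l\ne l'$. It states that, for each $i$ and $\gamma<1$, the squared error of row $i$ of the aligned ASE exceeds $N^{-\gamma}$ with probability $o(N^{\gamma-1}\log N)$.

\subsection{Problem statement}

Column $i$ of $\bB$ is a noisy version of $\bX\bx_i$. Consider an oracle that is given the design $\bX$ and regresses on its $r$ leading principal directions. With standard Gaussian noise, its squared error is $\sum_{l>r}z_{il}^2+\sum_{l\le r}g_l^2/\lambda_l$, where the $g_l$ are independent standard Gaussians. For $t\ge1$, the $(1-e^{-t})$-quantile of this error has order
\begin{equation}\label{eq:oracle}
R_i(r)=\sum_{l>r}z_{il}^2+\omega_r^2,\qquad
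\omega_r^2=\sum_{l\le r}\frac1{\lambda_l}+\frac{t}{\lambda_r},\qquad \omega_0=0 .
\end{equation}
The best $r$ varies from node to node. We seek an estimator that sees only $\bB$ and competes with the best $r$ at all nodes at once, under a single alignment $\bW$.

\section{Cross-Fitted Spectral Embedding}\label{sec:main}

\subsection{General algorithmic framework}

The ASE uses the same edges to find directions, to scale them, and to measure the nodes along them. We find the directions with one set of edges and use other edges for the remaining two tasks.

Fix $t\ge\log N$, which sets the confidence level, and let
\[
\tau=C_0(\sqrt N+t),
\]
where $C_0$ is a sufficiently large absolute constant. Assign each node independently and uniformly to one of three groups $\cV_0,\cV_1,\cV_2$. Let $\bB_{0a}$ be the block of $\bB$ with rows in $\cV_0$ and columns in $\cV_a$. Let $\bb_i$ be column $i$ of $\bB$ restricted to $\cV_0$.

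\noindent\textbf{Directions and scales.} For $a\in\{1,2\}$, let $\sigma_{a,1}\ge\cdots\ge\sigma_{a,K_a}$ be the singular values of $\bB_{0a}$ that are at least $\tau$. Let $\bV_a$ hold the corresponding left singular vectors, in this order. Define
\begin{equation}\label{eq:chol}
\bV_a^\top\bB_{00}\bV_a=\hat\bL_a\hat\bL_a^\top,\qquad \hat\bF_a=\bV_a\hat\bL_a^{-\top},
\end{equation}
where $\hat\bL_a$ is the lower triangular Cholesky factor. Triangularity matters: the first $k$ columns of $\hat\bF_a$ depend only on the first $k$ singular vectors. This lets different nodes use different numbers of coordinates in one common frame.

\noindent\textbf{Node-wise resolution.} Put $\varepsilon_{a,0}=0$ and
\begin{equation}\label{eq:eps}
\varepsilon_{a,k}^2=\sum_{l\le k}\frac1{\sigma_{a,l}}+\frac t{\sigma_{a,k}}\quad(1\le k\le K_a),\qquad \eta_{a,k}=210\,\varepsilon_{a,k}.
\end{equation}
Given a vector $\bb$ indexed by $\cV_0$, let $\by=\hat\bF_a^\top\bb$ and choose
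\begin{equation}\label{eq:select}
\hat k\in\arg\max_{0\le k\le K_a}\Big\{\sum_{l\le k}y_l^2-4\eta_{a,k}^2\Big\}.
\end{equation}
Let $\Phi_a(\bb)\in\R^{K_a}$ be $\by$ with all entries after the $\hat k$-th set to zero.

A node outside $\cV_1$ is embedded as $\Phi_1(\bb_i)$. For $i\in\cV_1$, the vector $\bb_i$ was used to compute $\bV_1$. We therefore locate such a node in the second frame and carry it to the first through $\bB_{00}$; see Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Cross-fitted spectral embedding}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Matrix $\bB$ and $t\ge\log N$.
\STATE Split the nodes at random into $\cV_0,\cV_1,\cV_2$.
\STATE Compute \eqref{eq:chol} and \eqref{eq:eps} for $a=1,2$. If a Cholesky factorization fails, return $\hX=\mathbf 0$.
\STATE For $i\notin\cV_1$, set $\hat\bx_i=\Phi_1(\bb_i)$.
\STATE For $i\in\cV_1$, set $\hat\bx_i=\Phi_1\big(\bB_{00}\hat\bF_2\Phi_2(\bb_i)\big)$.
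\RETURN $\hX=[\hat\bx_1,\ldots,\hat\bx_N]^\top\in\R^{N\times K_1}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Computational complexity]
The algorithm needs two truncated singular value decompositions and $O(N^2(K_1+K_2))$ further operations. On the event of Theorem~\ref{thm:main}, $K_a\lesssim\min\{d,\sqrt N\}$.
\end{remark}

\subsection{Statistical analysis of the node-wise error}

Discarded directions perturb the retained ones. We measure this effect by $T_i(0)=0$ and
\begin{equation}\label{eq:T}
T_i(r)=\frac1{\lambda_r^2}\sum_{l>r}\lambda_l+\tau^2\lambda_{r+1}\sum_{l\le r}\frac{z_{il}^2}{\lambda_l^3}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:model} hold, let $t\ge\log N$, and let $\hX$ be the output of Algorithm~\ref{alg}. With probability at least $1-e^{-t}$, we have $K_1\le d$ and there is an orthogonal $\bW\in\R^{d\times d}$ such that, simultaneously for all nodes $i$,
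\begin{equation}\label{eq:main}
\|(\hX\bW-\bX)_{i\cdot}\|^2\le C\min_{0\le r\le d:\ \lambda_r\ge50\tau}\big\{R_i(r)+T_i(r)\big\}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The value $r=0$ is always admissible, so the theorem applies to every $\bX$. No eigenvalue differences appear, and $r$ may split a repeated eigenvalue. The bound for node $i$ depends on the other nodes only through $\bG$.

\begin{corollary}\label{cor:rank}
If $\lambda_d\ge50\tau$, then with probability at least $1-e^{-t}$,
\[
\ell(\hX,\bX)\le C\Big(\sum_{l=1}^d\frac1{\lambda_l}+\frac t{\lambda_d}\Big).
\]
In particular, fix $\delta>0$ and $\gamma\in(0,1)$, and suppose $\lambda_d\ge\delta N$. With $t=c\delta N^{1-\gamma}$ and $N$ large, $\mathbb P[\ell(\hX,\bX)>N^{-\gamma}]\le\exp(-c\delta N^{1-\gamma})$.
\end{corollary}
\begin{IEEEproof}
Take $r=d$ in \eqref{eq:main}, so that $T_i(d)=0$. In the second case, $d\le1/\delta$ and $\tau=o(N)$. For large $N$ the bound is then at most $2Ct/(\delta N)$, which is at most $N^{-\gamma}$ for small $c$.
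\end{IEEEproof}

The second statement is the regime of~\cite{marenco22}, where uniform bounds for the ASE are already available~\cite{gallagher24,marenco26}. The first, with $t=\log N$, reaches $\lambda_d\asymp\sqrt N$. There the term $N/\lambda_d^2$ in~\cite{tang25} is of constant order.

\begin{remark}[Size of the remainder]
If $t\le\sqrt N$, then $\sum_iT_i(r)\lesssim\sum_iR_i(r)$ for every admissible $r$, because $\sum_iz_{il}^2=\lambda_l$ and $\tau^2\asymp N$. Against oracle ridge regression there is no remainder at any node. Indeed, for $\theta\ge50\tau$ take $r=\#\{l\ge1:\lambda_l\ge\theta\}$. A termwise comparison gives
\[
R_i(r)+T_i(r)\lesssim\theta^2\|(\bG+\theta\bI)^{-1}\bx_i\|^2+\tr\big[\bG(\bG+\theta\bI)^{-2}\big]+t\,\|\bG(\bG+\theta\bI)^{-2}\|.
\]
These are the squared bias, the variance and the deviation term of ridge regression on the true design with penalty $\theta$.
\end{remark}

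\section{Optimality and Comparison with the ASE}\label{sec:opt}

\subsection{The minimax worst-node error for a given spectrum}

For $s_1\ge\cdots\ge s_d>0$, let $\mathcal S(\bs)$ be the set of $\bX\in\R^{N\times d}$ such that
\[
\|\bx_i\|\le1,\qquad X_{il}^2\le4s_l/N\quad\text{for all }i,l,\qquad \|\bX^\top\bX-\diag(\bs)\|\le\sqrt N .
\]
These are delocalized configurations whose spectrum equals $\bs$ up to the noise level. Define
\begin{equation}\label{eq:psi}
\psi^2(\bs)=\sum_{l=1}^d\min\Big\{\frac{s_l}N,\frac1{s_l}\Big\}
+\max_{1\le m\le d}\min\Big\{\sum_{l\ge m}\frac{s_l}N,\ \frac{\log N}{s_m}\Big\}.
\end{equation}

\begin{theorem}\label{thm:minimax}
(a) For every $\bs$ and $\bX\in\mathcal S(\bs)$, under Assumption~\ref{as:model}, Algorithm~\ref{alg} with $t=\log N$ satisfies $\ell(\hX,\bX)\le C\psi^2(\bs)$ with probability at least $1-1/N$.

(b) Let $N\ge16$, $d\le N/4$, $s_1=N/2$ and $\sum_{l\ge2}s_l\le N/32$. For every estimator $\hX$, possibly randomized, there is $\bX\in\mathcal S(\bs)$ with all $\bx_i^\top\bx_j\in[1/4,3/4]$ such that, for independent $B_{ij}\sim\mathrm{Bernoulli}(\bx_i^\top\bx_j)$,
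\[
\mathbb P\big[\ell(\hX,\bX)\ge c\,\psi^2(\bs)\big]\ge1/4 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. The conditions on $\bs$ in (b) keep the edge probabilities valid, and they leave the shape of $s_2,\ldots,s_d$ free.

\begin{example}
If $d\ge2$ and $s_2=\cdots=s_d=s$, with $s_1=N/2$, then
\[
\psi^2\asymp\frac{\log N}N+\min\Big\{\frac{ds}N,\ \frac{d+\log N}s\Big\}.
\]
For fixed $d$ the hardest case is $s\asymp\sqrt{N\log N}$, where $\psi\asymp(\log N/N)^{1/4}$.

Next let $d=\lfloor N/4\rfloor$ and $s_l=c_\beta Nl^{-\beta}$ for $l\ge2$, with $\beta>1$. Up to constants depending on $\beta$, $\psi^2$ equals $N^{-(\beta-1)/(2\beta)}$. Gaps of order $\sqrt N$ occur only for $l=O(N^{1/(2\beta+2)})$. Truncating there leaves a squared error of at least the larger order $N^{-(\beta-1)/(2\beta+2)}$.
\end{example}

\subsection{No embedding dimension makes the ASE attain the bound}

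Take a set $S$ of $m$ nodes, with $m$ even. Let $\bx_j=(1/\sqrt2,\pm1/2)^\top$ for $j\in S$, with each sign used $m/2$ times, and $\bx_j=(1/\sqrt2,0)^\top$ otherwise. Weights between $S$ and its complement are independent $\mathrm{Bernoulli}(1/2)$. All other weights equal their means. Here $\lambda_1=N/2$ and $\lambda_2=m/4$.

\begin{proposition}\label{prop:ase}
Suppose $m/\sqrt N\to\kappa\in(400C_0,\infty)$. There is $c_\kappa>0$ such that, with probability tending to one, the ASE of every dimension has loss $\ell\ge c_\kappa$, whereas Algorithm~\ref{alg} with $t=\log N$ has loss $\ell\lesssim\log N/\sqrt N$.
\end{proposition}

The proof is in Appendix~\ref{app:ase}. Since all dimensions fail on the same event, no data-driven choice of dimension or threshold repairs the ASE. The cause is the familiar distortion of eigenpairs whose eigenvalue is comparable to the noise norm~\cite{benaych11}.

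\section{Conclusions and Future Work}\label{sec:concl}

We replaced the spectral hypotheses of~\cite[Theorem 1]{marenco22} by a bound valid for all latent positions in the unit ball. It gives the minimax worst-node error for each spectrum in Theorem~\ref{thm:minimax}(b), and the ASE cannot attain it.

Some limitations remain. The constants are large, and we have not evaluated the algorithm numerically. The bounds do not improve when the noise variances are small, so they do not supersede results for sparse graphs, and they do not cover tails heavier than Gaussian. Finally, we do not know whether $T_i(r)$ is necessary at atypical nodes when $\lambda_{r+1}>0$.

\appendix

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\bE=\bB-\bP$, whose diagonal entries lie in $[-1,0]$. Let $\bX_a$ hold the rows of $\bX$ in $\cV_a$, and put
\[
\bG_a=\bX_a^\top\bX_a,\qquad \bP_a=\bX_a\bX_a^\top,\qquad \Del_a=3\bG_a-\bG,\qquad \rho=\tau/4 .
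\]
Write $\bU_r=[\bu_1,\ldots,\bu_r]$ and $\Lam_r=\diag(\lambda_1,\ldots,\lambda_r)$. Products with an empty inner dimension are zero.

We use the following consequence of~\cite[Theorem 2.1]{hsu12}. If $\bm\xi$ has independent entries with $\mathbb Ee^{q\xi_j}\le e^{q^2/2}$ for all $q$, and $\bA$ is deterministic, then
\begin{equation}\label{eq:hkz}
\mathbb P\big[\|\bA\bm\xi\|>\|\bA\|_F+\sqrt{10t}\,\|\bA\|\big]\le e^{-5t}.
\end{equation}

\noindent\textbf{Step 1: the random split.} An $n_1\times n_2$ matrix with independent entries of this kind has norm at most $C(\sqrt{n_1}+\sqrt{n_2}+q)$ with probability at least $1-2e^{-q^2}$~\cite[Theorem 4.4.5]{vershynin18}. Hence, for large $C_0$, each of the two bounds
\begin{equation}\label{eq:E1}
\|\bE_{0a}\|\le\rho,\qquad a=1,2,
\end{equation}
fails with probability at most $e^{-5t}$.

For deterministic $\bH$ and $a\in\{0,1,2\}$, we have $\Del_a\bH=\sum_j\xi_j\bx_j\bx_j^\top\bH$ with $\xi_j=3\cdot1\{j\in\cV_a\}-1$. By Hoeffding's lemma, \eqref{eq:hkz} applies to $\frac23\bm\xi$. The linear map $\bm\xi\mapsto\Del_a\bH$ has Frobenius norm at most $\|\bX\bH\|_F$. Its operator norm is at most $\|\bX\bH\|$, since for $\|\bD\|_F\le1$,
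\[
\sum_j(\bx_j^\top\bD\bH^\top\bx_j)^2\le\|\bX\bH\bD^\top\|_F^2\le\|\bX\bH\|^2 .
\]
So $\|\Del_a\bH\|_F\le\frac32(\|\bX\bH\|_F+\sqrt{10t}\|\bX\bH\|)$, except with probability $e^{-5t}$. Taking $\bH=\bU_r\Lam_r^{-1}$ for each $r\ge1$ with $\lambda_r>0$ gives
\begin{equation}\label{eq:E2}
\|\Del_a\bU_r\Lam_r^{-1}\|\le5\omega_r .
\end{equation}
Taking $\bH=(\bG+\rho\bI)^{-1}$ gives $\|\Del_a\bH\|\le\frac32(\sqrt N/\rho+\sqrt{10t/\rho})\le\frac12$ for large $C_0$. The symmetric matrix $\bH^{1/2}\Del_a\bH^{1/2}$ is similar to $\Del_a\bH$, so $\Del_a\succeq-\frac12(\bG+\rho\bI)$. Therefore
\begin{equation}\label{eq:E3}
\bG_a\preceq\bG\preceq6\bG_a+\rho\bI,\qquad a=0,1,2 .
\end{equation}

\noindent\textbf{Step 2: the estimated directions.} We treat $a=1$ and drop that index from $\sigma_{a,l}$, $K_a$, $\bV_a$ and $\varepsilon_{a,k}$. The case $a=2$ is identical. Let $\Sig=\diag(\sigma_1,\ldots,\sigma_K)$, let $\bY$ hold the corresponding right singular vectors, and let $\bQ=\bV^\top\bP_0\bV$. A subscript $[k]$ selects the first $k$ columns of $\bV$, $\bY$ and later $\bF$, $\bZ$; for the other matrices it selects the leading $k\times k$ block. Let $\beta_k(\bx)$ be the distance from $\bx\in\R^d$ to the range of $\bX_0^\top\bV_{[k]}$.

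\begin{lemma}\label{lem:sketch}
Suppose \eqref{eq:E1}--\eqref{eq:E3} hold.

(i) We have $\bQ\succeq\Sig/8$, hence $K\le d$. Also $\frac34\sigma_l\le\lambda_l\le25\sigma_l$ for $l\le K$.

(ii) For every $r$ with $\lambda_r\ge50\tau$ there is $k\le K$ such that $\beta_k(\bx_i)^2+\varepsilon_k^2\lesssim R_i(r)+T_i(r)$ for all $i$.
\end{lemma}

\begin{IEEEproof}
Apply $\bG_0\preceq6\bG_1+\rho\bI$ to the vector $\bX_0^\top\bv$. This gives
\[
\|\bP_0\bv\|^2\le6\|\bX_1\bX_0^\top\bv\|^2+\rho\|\bP_0\bv\|\|\bv\|,
\]
so $\|\bP_0\bv\|\le\sqrt6\|\bX_1\bX_0^\top\bv\|+\rho\|\bv\|$. By \eqref{eq:E1}, and by the same argument with the groups exchanged,
\begin{equation}\label{eq:key}
\|\bP_0\bv\|\le3\|\bB_{01}^\top\bv\|+\tau\|\bv\|,\qquad
\|\bP_1\bw\|\le3\|\bB_{01}\bw\|+\tau\|\bw\|
\end{equation}
for all $\bv,\bw$.

(i) By \eqref{eq:key}, $\|\bP_1\bY\bc\|\le4\|\Sig\bc\|$ for all $\bc$. Thus $(\bY^\top\bP_1\bY)^2\preceq\bY^\top\bP_1^2\bY\preceq16\Sig^2$. The square root is operator monotone, so $\bY^\top\bP_1\bY\preceq4\Sig$. Consequently
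\[
\bc^\top\Sig\bc=\bc^\top\bV^\top(\bX_0\bX_1^\top+\bE_{01})\bY\bc
\le2(\bc^\top\bQ\bc)^{1/2}(\bc^\top\Sig\bc)^{1/2}+\tfrac14\bc^\top\Sig\bc ,
\]
which gives $\bQ\succeq\frac9{64}\Sig$.

Since $\bX_0\bX_1^\top$ is a submatrix of $\bP$, Weyl's inequality gives $\sigma_l\le\lambda_l+\rho\le\lambda_l+\sigma_l/4$. Next apply \eqref{eq:key} to vectors orthogonal to $\bV_{[l-1]}$. By the Courant--Fischer theorem, $\lambda_l(\bG_0)=\lambda_l(\bP_0)\le4\sigma_l$. Then \eqref{eq:E3} gives $\lambda_l\le25\sigma_l$.

(ii) For $r=0$ take $k=0$. Otherwise let $\theta=\lambda_r/50\ge\tau$ and let $k$ be the number of $\sigma_l\ge\theta$. For $l\le k$, part (i) bounds $1/\sigma_l$ both by $25/\lambda_l$ and by $\sigma_l/\theta^2\le\frac43\lambda_l/\theta^2$. Hence
\begin{equation}\label{eq:var}
\varepsilon_k^2\lesssim\omega_r^2+\lambda_r^{-2}\sum_{l>r}\lambda_l .
\end{equation}

It remains to bound $\beta_k$. Let $\bJ_0=\bI-\bV_{[k]}\bV_{[k]}^\top$ and $\bJ_1=\bI-\bY_{[k]}\bY_{[k]}^\top$. Then $\bJ_0\bB_{01}=\bB_{01}\bJ_1=\bJ_0\bB_{01}\bJ_1$, and this matrix has norm at most $\theta$. By \eqref{eq:key},
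\begin{equation}\label{eq:J}
\|\bJ_b\bX_b\|^2\le\|\bP_b\bJ_b\|\le4\theta,\qquad b=0,1 .
\end{equation}
Let $\bPi$ project onto the orthogonal complement of the range of $\bX_0^\top\bV_{[k]}$. Then $\beta_k(\bx)=\|\bPi\bx\|$ and $\bPi\bX_0^\top=\bPi\bX_0^\top\bJ_0$.

Let $\tilde\bU$ hold $r$ leading eigenvectors of $\bP_0$. By \eqref{eq:E3}, $\lambda_r(\bP_0)\ge(\lambda_r-\rho)/6\ge8\theta$, so \eqref{eq:J} gives $\|\bJ_0\tilde\bU\|\le\frac12$. Thus
\[
\|\bPi\bX_0^\top\|\le\|\bPi\bX_0^\top\bJ_0\tilde\bU\|+\|\bX_0^\top(\bI-\tilde\bU\tilde\bU^\top)\|
\le\tfrac12\|\bPi\bX_0^\top\|+\sqrt{\lambda_{r+1}},
\]
that is,
\begin{equation}\label{eq:PiX}
\|\bPi\bX_0^\top\|\le2\sqrt{\lambda_{r+1}} .
\end{equation}

Write $\bU=\bU_r$, $\Lam=\Lam_r$ and $\bA_b=\bJ_b\bX_b\bU$. From $\bU\Lam=3\bG_1\bU-\Del_1\bU$ we obtain
\[
\bA_0\Lam=3\bJ_0\bB_{01}\bA_1-3\bJ_0\bE_{01}\bX_1\bU-\bJ_0\bX_0\Del_1\bU .
\]
Apply this identity to $\Lam^{-1}\bz$, and note that $\|\bX_1\bU\Lam^{-1}\bz\|\le\|\Lam^{-1/2}\bz\|$. By \eqref{eq:E1}, \eqref{eq:E2} and \eqref{eq:J},
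\[
\|\bA_0\bz\|\le3\theta\|\bA_1\Lam^{-1}\bz\|+\nu(\bz),\qquad
\nu(\bz):=3\rho\|\Lam^{-1/2}\bz\|+10\sqrt\theta\,\omega_r\|\bz\| .
\]
The same inequality holds with $\bA_0$ and $\bA_1$ exchanged. Let $\alpha=\max_b\sup_{\bz\ne0}\|\bA_b\bz\|/\nu(\bz)$, which is finite. Since $\nu(\Lam^{-1}\bz)\le\nu(\bz)/\lambda_r$, we get $\alpha\le\frac3{50}\alpha+1$, so $\alpha\le2$.

Finally let $\bz=\bU^\top\bx_i$, so that $\|\bz\|\le1$. From $\bU=(3\bG_0-\Del_0)\bU\Lam^{-1}$ we have
\[
\bPi\bU\bz=3\bPi\bX_0^\top\bA_0\Lam^{-1}\bz-\bPi\Del_0\bU\Lam^{-1}\bz .
\]
Using \eqref{eq:PiX}, $\alpha\le2$ and \eqref{eq:E2},
\[
\|\bPi\bU\bz\|\le12\sqrt{\lambda_{r+1}}\,\nu(\Lam^{-1}\bz)+5\omega_r
\le9\tau\sqrt{\lambda_{r+1}}\,\|\Lam^{-3/2}\bz\|+22\,\omega_r .
\]
Since $\|\bx_i-\bU\bz\|^2=\sum_{l>r}z_{il}^2$, this and \eqref{eq:var} prove (ii).
\end{IEEEproof}

\noindent\textbf{Step 3: the held-out edges.} When $\bQ\succ0$, let $\bQ=\bL\bL^\top$ be its Cholesky factorization and put $\bF=\bV\bL^{-\top}$ and $\bZ=\bX_0^\top\bF$. Otherwise put $\bF=\mathbf0$. Under \eqref{eq:E1}--\eqref{eq:E3}, the matrix $\bZ\in\R^{d\times K}$ has orthonormal columns. By triangularity, $\bF_{[k]}=\bV_{[k]}\bL_{[k]}^{-\top}$, so $\bZ_{[k]}$ spans the range of $\bX_0^\top\bV_{[k]}$. Lemma~\ref{lem:sketch}(i) gives
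\begin{equation}\label{eq:F}
\|\bF_{[k]}\|_F^2+t\|\bF_{[k]}\|^2=\tr(\bQ_{[k]}^{-1})+t\|\bQ_{[k]}^{-1}\|\le8\varepsilon_k^2 .
\end{equation}
It also gives $\sum_{l\le K}\sigma_l\le\frac43N$, whence $\varepsilon_K^2\le4N/(3\tau^2)+t/\tau$. We take $C_0$ so large that $\eta_K=210\varepsilon_K\le1$. In particular, $\|\bF\|_F\le1$.

Now restore the index $a$, and write $f_{a,k}^2$ for the left side of \eqref{eq:F}. Given the split, $\bF_a$ is a function of $\bB_{0a}$. For $i\notin\cV_a$, the vector $\be_i=\bb_i-\bX_0\bx_i$ is independent of $\bB_{0a}$. Its entries are independent noise variables, apart from one deterministic entry in $[-1,0]$ when $i\in\cV_0$. So, except with probability $e^{-5t}$,
\[
\|\bF_{a,[k]}^\top\be_i\|\le\|\bF_{a,[k]}\|_F+(\sqrt{10t}+1)\|\bF_{a,[k]}\|\le6f_{a,k}.
\]

Likewise, $\bE_{00}$ is independent of $(\bB_{01},\bB_{02})$ given the split. Consider the linear map that sends its entries above the diagonal to their contribution to $\bF_{a,[k]}^\top\bE_{00}\bF_{a'}$. Its Frobenius norm is at most $\sqrt2\|\bF_{a,[k]}\|_F\|\bF_{a'}\|_F$, and its operator norm is at most $\sqrt2\|\bF_{a,[k]}\|\|\bF_{a'}\|$. The diagonal of $\bE_{00}$ contributes at most $\|\bF_{a,[k]}\|_F\|\bF_{a'}\|$. By \eqref{eq:hkz}, $\|\bF_{a,[k]}^\top\bE_{00}\bF_{a'}\|_F\le6f_{a,k}\|\bF_{a'}\|_F$, except with probability $e^{-5t}$.

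We have used at most $5+7N+2N^2\le N^4$ events, and $N^4e^{-5t}\le e^{-t}$. Hence, with probability at least $1-e^{-t}$, \eqref{eq:E1}--\eqref{eq:E3} hold together with
\begin{equation}\label{eq:E4}
\|\bF_{a,[k]}^\top\be_i\|\le20\varepsilon_{a,k},\qquad
\|\bF_{a,[k]}^\top\bE_{00}\bF_{a'}\|_F\le20\varepsilon_{a,k}
\end{equation}
for all $a,a'\in\{1,2\}$, $k\le K_a$ and $i\notin\cV_a$. The rest of the proof takes place on this event.

\noindent\textbf{Step 4: locating one vector.} Fix $a$ and drop it again. Let $\Gam=\bF^\top\bE_{00}\bF$. By \eqref{eq:E4}, $\|\Gam_{[k]}\|_F\le20\varepsilon_k\le\frac12$. So $\bV^\top\bB_{00}\bV=\bL(\bI+\Gam)\bL^\top$ is positive definite. If $\bR$ is the Cholesky factor of $\bI+\Gam$, then $\hat\bL=\bL\bR$ and $\hat\bF=\bF\bR^{-\top}$. Moreover,
\begin{equation}\label{eq:R}
\|\bR_{[k]}^{-1}\|\le\sqrt2,\qquad \|\bR_{[k]}^{-1}-\bI\|_F\le2\|\Gam_{[k]}\|_F\le40\varepsilon_k .
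\end{equation}
This is a standard Cholesky perturbation bound (cf.~\cite{sun91}), and we include the argument. Let $\bR(q)$ be the Cholesky factor of $\bI+q\Gam_{[k]}$ for $q\in[0,1]$, so that $\|\bR(q)^{-1}\|^2\le2$. The matrix $\bD=\bR(q)^{-1}\bR'(q)$ is lower triangular, and $\bD+\bD^\top=\bR(q)^{-1}\Gam_{[k]}\bR(q)^{-\top}$. Hence $\|\bD\|_F\le\|\bD+\bD^\top\|_F/\sqrt2\le\sqrt2\|\Gam_{[k]}\|_F$. Integrating $\frac{d}{dq}\bR(q)^{-1}=-\bD\bR(q)^{-1}$ gives \eqref{eq:R}.

Define $\phi(\bx)=\min_{0\le k\le K}\{\beta_k(\bx)+\eta_k\}$, which is $1$-Lipschitz in $\bx$.

\begin{lemma}\label{lem:read}
Let $\bb=\bX_0\bx+\be$, where $\|\bx\|\le3$ and $\|\bF_{[k]}^\top\be\|\le60\varepsilon_k$ for all $k\le K$. Then, with $\hat k$ from \eqref{eq:select},
\[
\|\bZ\Phi(\bb)-\bx\|\le3\phi(\bx),\qquad \eta_{\hat k}\le2\phi(\bx),\qquad \|\Phi(\bb)\|\le\|\bx\|+1 .
\]
\end{lemma}

\begin{IEEEproof}
Since $\bR$ is lower triangular, the first $k$ entries of $\by=\hat\bF^\top\bb$ form the vector $\by_{[k]}=\bR_{[k]}^{-1}(\bZ_{[k]}^\top\bx+\bF_{[k]}^\top\be)$. By \eqref{eq:R},
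\begin{equation}\label{eq:y}
\|\by_{[k]}-\bZ_{[k]}^\top\bx\|\le(120+60\sqrt2)\varepsilon_k\le\eta_k .
\end{equation}
This gives the third claim, and also $\|\bZ_{[k]}\by_{[k]}-\bx\|\le\beta_k+\eta_k$, where $\beta_k=\beta_k(\bx)$. Note that $\beta_k$ is nonincreasing and $\eta_k$ is increasing in $k$. Let $k$ attain $\phi(\bx)$.

If $\hat k\le k$, then $\eta_{\hat k}\le\eta_k$, and \eqref{eq:select} gives $\sum_{\hat k<l\le k}y_l^2\le4\eta_k^2$. So the error is at most $\beta_k+3\eta_k$.

If $\hat k>k$, then \eqref{eq:select} and \eqref{eq:y} give
\[
4\eta_{\hat k}^2-4\eta_k^2\le\sum_{k<l\le\hat k}y_l^2\le2\beta_k^2+2\eta_{\hat k}^2 .
\]
Thus $\eta_{\hat k}\le\beta_k+\sqrt2\eta_k$, and the error is at most $\beta_{\hat k}+\eta_{\hat k}\le2\beta_k+\sqrt2\eta_k$.
\end{IEEEproof}

\noindent\textbf{Step 5: all nodes in one frame.} For $i\notin\cV_1$, Lemma~\ref{lem:read} and \eqref{eq:E4} give $\|\bZ_1\hat\bx_i-\bx_i\|\le3\phi_1(\bx_i)$.

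Let $i\in\cV_1$. Then Lemma~\ref{lem:read} applies in the second frame to $\by'=\Phi_2(\bb_i)$, with selected index $\hat k$, and $\|\by'\|\le2$. Put $\bg=\bR_2^{-\top}\by'$ and $\tilde\bx=\bZ_2\bg$. The matrix $\bR_2^{-\top}$ is upper triangular, and $\by'$ vanishes after entry $\hat k$. So \eqref{eq:R} gives $\|\bg\|\le3$ and $\|\bg-\by'\|\le80\varepsilon_{2,\hat k}\le\eta_{2,\hat k}$. Hence
\[
\|\tilde\bx\|\le3,\qquad \|\tilde\bx-\bx_i\|\le5\phi_2(\bx_i).
\]
The input to $\Phi_1$ is $\bB_{00}\hat\bF_2\by'=\bX_0\tilde\bx+\bE_{00}\bF_2\bg$. By \eqref{eq:E4}, $\|\bF_{1,[k]}^\top\bE_{00}\bF_2\bg\|\le60\varepsilon_{1,k}$ for all $k$. A second use of Lemma~\ref{lem:read} yields
\[
\|\bZ_1\hat\bx_i-\bx_i\|\le3\phi_1(\tilde\bx)+\|\tilde\bx-\bx_i\|\le3\phi_1(\bx_i)+20\phi_2(\bx_i).
\]
By Lemma~\ref{lem:sketch}(ii), $\phi_a(\bx_i)^2\lesssim R_i(r)+T_i(r)$ for both $a$ and every admissible $r$. Any orthogonal $\bW$ whose first $K_1$ rows are $\bZ_1^\top$ therefore satisfies \eqref{eq:main}.\hfill$\blacksquare$

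\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

Write $\bS=\diag(\bs)$ and $\psi=\psi(\bs)$.

\noindent\textbf{Upper bound.} Here $\sqrt N\le\tau\le2C_0\sqrt N$. Let $\theta=\max\{50\tau,\ \log N/(2\psi^2)\}$ and let $r$ be the number of eigenvalues of $\bG$ that are at least $\theta$. We first claim that
\begin{equation}\label{eq:tail}
\sum_{l:\,s_l<2\theta}s_l/N\lesssim\psi^2 .
\end{equation}
If $\theta=50\tau$, each summand is at most a constant times $\min\{s_l/N,1/s_l\}$. Otherwise, let $m$ be the first index with $s_m<2\theta$, if there is one. Then $\log N/s_m>\psi^2$, so \eqref{eq:psi} forces $\sum_{l\ge m}s_l/N\le\psi^2$.

Let $\bPi=\bI-\bU_r\bU_r^\top$, and let $\bJ$ project onto the coordinates with $s_l\ge2\theta$. Then
\[
\|\bPi\bJ\bS\|\le\|\bPi\bG\bJ\|+\sqrt N\le\theta\|\bPi\bJ\|+\sqrt N\le\tfrac12\|\bPi\bJ\bS\|+\sqrt N .
\]
Hence $\|\bPi\bx_i\|\le\|(\bI-\bJ)\bx_i\|+2\sqrt N\|\bS^{-1}\bJ\bx_i\|$. Together with $X_{il}^2\le4s_l/N$ and \eqref{eq:tail}, this gives $\sum_{l>r}z_{il}^2=\|\bPi\bx_i\|^2\lesssim\psi^2$ for all $i$. If $r=0$, we are done by Theorem~\ref{thm:main}.

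Let $r\ge1$. For $l\le r$, Weyl's inequality gives $s_l\asymp\lambda_l$ and $s_l\ge\sqrt N$. Also $\log N/\lambda_r\le2\psi^2$. Thus $\omega_r^2\lesssim\psi^2$. The first term of $T_i(r)$ equals $\lambda_r^{-2}\sum_j\|\bPi\bx_j\|^2\lesssim\psi^2$. Since $\|(\bG+\tau\bI)^{-1}(\bS+\tau\bI)\|\le2$, the second term is at most
\[
4\tau^2\|(\bG+\tau\bI)^{-1}\bx_i\|^2\le16\tau^2\|(\bS+\tau\bI)^{-1}\bx_i\|^2\lesssim\sum_l\frac{s_l}{(s_l+\tau)^2}\le\psi^2 .
\]
Theorem~\ref{thm:main} now proves (a).

\noindent\textbf{A base configuration.} We use the methods of Assouad and Fano~\cite[Ch.~2]{tsybakov09}. Hadamard matrices were used for related lower bounds in~\cite{yan23}. Let $n\in(N/4,N/2]$ be a power of two, and let $\bH$ be an $n\times n$ Hadamard matrix with constant first column. Call the first $n$ nodes anchors and the others free. Define $\bX^\circ$ by $X^\circ_{i1}=1/\sqrt2$ for all $i$ and, for $l\ge2$,
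\[
X^\circ_{il}=H_{il}\sqrt{s_l/n}\quad(i\le n),\qquad X^\circ_{il}=0\quad(i>n).
\]
Then $(\bX^\circ)^\top\bX^\circ=\bS$, and the anchor rows $\bX_A$ satisfy $\bX_A^\top\bX_A\succeq\bS/4$.

Let $c_1\le1/800$ be a small absolute constant. We consider $\bX=\bX^\circ+\bD$, where $\bD$ vanishes on the anchors and $D_{il}^2\le c_1s_l/N$. Then $X_{il}^2\le4s_l/N$. The first coordinate contributes between $0.45$ and $0.56$ to $\bx_i^\top\bx_j$, and the others contribute at most $1/8$ in absolute value. So $\bx_i^\top\bx_j\in[1/4,3/4]$, also for $i=j$. In this range, the Kullback--Leibler (KL) divergence between $\mathrm{Bernoulli}(p)$ and $\mathrm{Bernoulli}(p')$ is at most $6(p-p')^2$. Moreover,
\begin{equation}\label{eq:gram}
\|\bX^\top\bX-\bS\|\le\sqrt2\,\|\one^\top\bD\|+\|\bD\|^2 .
\end{equation}
It suffices to prove (b) for each of the two terms of \eqref{eq:psi} separately.

\noindent\textbf{The first term.} Let $h_l^2=c_1\min\{s_l/N,1/s_l\}$, so that $h_l^2\le c_1/\sqrt N$ and $\sum_lh_l^2\le c_1$. On the free nodes let $\bD=\Om\diag(\bh)$, where $\Om$ has independent uniform signs. Call $\Om$ good if $\|\Om\|^2\le C_2N$ and $\|\one^\top\bD\|^2\le C_2c_1N$. By the norm bound quoted in Step~1 and Markov's inequality, there is an absolute $C_2$, not depending on $c_1$, for which $\Om$ is good with probability at least $27/28$.

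For small $c_1$ and good $\Om$, \eqref{eq:gram} shows that $\bX\in\mathcal S(\bs)$. Also $\bD^\top\bD\preceq\bS$, so $\bX^\top\bX\preceq4\bS\preceq16\bX_A^\top\bX_A$.

Given an estimator, let $\bW_*$ attain $\mathcal L=\min_\bW\|\hX\bW-\bX\|_F$, and note that $\mathcal L^2\le N\ell(\hX,\bX)$. Let $\hat\bW$ minimize $\|\hX_A\bW-\bX_A\|_F$, which does not require knowledge of $\Om$. The triangle inequality gives $\|\bX_A(\bW_*^\top\hat\bW-\bI)\|_F\le2\mathcal L$. For good $\Om$ it follows that
\[
\|\hX\hat\bW-\bX\|_F\le\mathcal L+\|\bX(\bW_*^\top\hat\bW-\bI)\|_F\le9\mathcal L .
\]
Estimate $\Om$ by the signs $\hat\Om$ of the corresponding entries of $\hX\hat\bW-\bX^\circ$, and put $\mathcal H=\sum_{j,l}h_l^2\,1\{\hat\Omega_{jl}\ne\Omega_{jl}\}$. For good $\Om$ we have $\mathcal H\le81N\ell(\hX,\bX)$. For every $\Om$ we have $\mathcal H\le\mathcal H_*:=(N-n)\sum_lh_l^2$.

Two sign matrices that differ only at $(j,l)$ give laws with KL divergence at most $24h_l^2\sum_iX_{il}^2\le96c_1$. By Pinsker's inequality their total variation distance is at most $1/4$. So each sign is misjudged with probability at least $3/8$, and $\mathbb E\mathcal H\ge\frac38\mathcal H_*$. This implies $\mathbb P[\mathcal H\ge\mathcal H_*/8]\ge2/7$. Since $2/7-1/28=1/4$, there is a good $\Om$ under which $\ell(\hX,\bX)\ge\sum_lh_l^2/1296$ with probability at least $1/4$.

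\noindent\textbf{The second term.} Fix $m$. Let $\bg\in\R^d$ have entries $g_l=\alpha\sqrt{s_l/N}$ for $l\ge m$ and zero otherwise, where $\alpha^2\le c_1$ is chosen so that
\[
\|\bg\|^2=c_1\min\Big\{\sum_{l\ge m}s_l/N,\ \log N/s_m\Big\}.
\]
For each free node $j$, obtain $\bX^{(j)}$ by adding $\bg^\top$ to row $j$ of $\bX^\circ$. By \eqref{eq:gram}, $\bX^{(j)}\in\mathcal S(\bs)$. The KL divergence of its law from that of $\bX^\circ$ is at most $6\bg^\top\bS\bg\le6s_m\|\bg\|^2\le6c_1\log N$.

Suppose $\ell(\hX,\bX^{(j)})<\|\bg\|^2/16$. Then the free rows of $\hX$ other than $j$ are at mutual distances below $\|\bg\|/2$, while row $j$ is farther than $\|\bg\|/2$ from each of them. So $\hX$ determines $j$. By Fano's inequality, any rule for finding a uniformly chosen $j$ errs with probability at least
\[
1-\frac{6c_1\log N+\log2}{\log(N/2)}\ge\frac14 .
\]
Taking the maximizing $m$ completes the proof.\hfill$\blacksquare$

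\subsection{Proof of Proposition \ref{prop:ase}}\label{app:ase}

For large $N$ we have $\lambda_2\ge100C_0\sqrt N\ge50\tau$, so the claim about Algorithm~\ref{alg} follows from Corollary~\ref{cor:rank}.

Below, $o(\cdot)$ and $O(\cdot)$ are meant in probability, with $\kappa$ fixed. Write $\lambda=m/4$ and $\bP=\frac12\one\one^\top+\lambda\bu\bu^\top$. Here $\bu\in\R^N$ has entries $\pm m^{-1/2}$ on $S$, vanishes elsewhere, and is orthogonal to $\one$. We have $\bB=\bP+\bXi$ up to a diagonal matrix of norm at most one. The only nonzero blocks of $\bXi$ are an $m\times(N-m)$ matrix of independent uniform $\pm1/2$ entries and its transpose.

Put $g=\sqrt N/2$. All $m$ singular values of that block are $\frac12\sqrt{N-m}+O(\sqrt m)=g(1+o(1))$~\cite[Theorem 4.6.1]{vershynin18}. So the unit vector $\bw=\bXi\bu/\|\bXi\bu\|$, which vanishes on $S$, satisfies
\[
\|\bXi\bu-g\bw\|+\|\bXi\bw-g\bu\|=o(\sqrt N).
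\]
Also $\one^\top\bw=O(1)$, because $\one^\top\bXi\bu$ is centered with variance $(N-m)/4$.

Let $\mu=(\lambda+\sqrt{\lambda^2+4g^2})/2$, so that $\lambda=\mu-g^2/\mu$. Put $\bv=(\mu\bu+g\bw)/\sqrt{\mu^2+g^2}$, and let $\bv'$ be its projection onto $\one^\perp$. Then $\|\bv'-\bv\|=O(N^{-1/2})$ and $\bP\bv'=\lambda(\bu^\top\bv)\bu$. Substituting gives $\|\bB\bv'-\mu\bv'\|=o(\sqrt N)$.

By Weyl's inequality, $\mu_1=N/2+O(\sqrt N)$ and $\mu_3\le g(1+o(1))$, while $\mu-g\ge\lambda/2$. Thus every eigenvalue of $\bB$ other than $\mu_2$ is at distance of order at least $\sqrt N$ from $\mu$. It follows that $\mu_2=\mu(1+o(1))$ and $|\bv_2^\top\bv|=1-o(1)$. Every ASE $\hX$ of dimension at least two therefore satisfies
\[
\|\hX^\top\bu\|^2\ge\mu_2(\bu^\top\bv_2)^2=\frac{(1+o(1))\mu^3}{\mu^2+g^2}=\frac{(1+o(1))\lambda}{1-(g/\mu)^4},
\]
and $g/\mu$ tends to a limit in $(0,1)$ that depends on $\kappa$. In dimension at most one, $\|\hX^\top\bu\|^2\le\|\bB\bu\|^2/\mu_1=O(1)=o(\lambda)$.

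In both cases, $\|\hX^\top\bu\|$ differs from $\|\bX^\top\bu\|=\sqrt\lambda=\sqrt m/2$ by at least a constant multiple of $\sqrt m$, with a constant that depends only on $\kappa$. Since $\|\bu\|_1=\sqrt m$, this difference is at most $\sqrt{m\,\ell(\hX,\bX)}$. The claim follows.\hfill$\blacksquare$

\end{document}
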